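\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}[section]

\journal{Preprint}

\begin{document}
\begin{frontmatter}

\title{A short proof of universal approximation for self-composing neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Self-composing neural operators, introduced by He, Liu and Xu as surrogates for partial differential equations, apply one backbone $n$ times between a linear lift and a linear projection. Their main theorem states that this architecture is universal for every fixed $n$, and its proof rests on an approximation theorem for repeated compositions of a fixed-size ReLU network. This work gives a direct proof that uses no approximation theorem. The increments of a running maximum form a partition of unity that a ReLU network computes exactly, and a backbone that stores these weights beside its input is idempotent. The model then outputs a convex combination of nearby samples of the target, so that a single estimate finishes the proof. The same lift, backbone and projection serve all $n$. In particular, the bound $\epsilon+C_\epsilon/\log n$ of He, Liu and Xu holds with $C_\epsilon=0$ and without a Lipschitz assumption.
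\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Many computations with partial differential equations (PDEs) require solutions for a large number of coefficients or sources. Neural operators address this need by learning the map from data to solution, and universal approximation theorems provide their basic justification~\cite{chen1995,kovachki2023,lanthaler2023,he2024mgno}. Taking iterative solvers as a model, He, Liu and Xu~\cite{he2025} proposed the self-composing architecture $\mathcal P\circ(\mathcal G\circ)^n\circ\mathcal L$, in which all $n$ blocks are the same backbone $\mathcal G$. Their main theorem~\cite[Theorem~1]{he2025} says that, for each fixed $n$, these models approximate any continuous operator uniformly on a compact set.

The existing arguments pass through several successive approximations. The proof in~\cite{he2025}, which is the only one we know for general $n$, projects the outputs and the inputs onto finite-dimensional spaces. It then applies to each output coordinate a theorem of Zhang, Lu and Zhao~\cite[Theorem~1.3]{zhang2023}. That theorem carries most of the work: it needs repeated networks for step functions and for point fitting, a way to merge two repeated blocks into one, and a correction near the boundaries of the grid cells. Even for $n=1$, the usual proofs rely on another density theorem. One approach applies the Stone--Weierstrass theorem to exponentials of linear functionals and then approximates the exponential by a network~\cite{ismailov2026}; infinite-dimensional outputs require a further reduction, as in~\cite{krylov2026}. Another approach reduces to finite dimensions by partitions of unity and then invokes the classical theorem for networks~\cite{zappala2026}.

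This suggests the following question.
\begin{question}
Can a self-composing approximation be written down explicitly, with an error estimate that follows directly from continuity?
\end{question}

In this work, we give such a construction. Sample the target on a finite net, and score each net point by its squared distance to the input, with the sign reversed. Up to a common term, these scores are affine in the input. Now place a level one unit below the best score, go through the net, and raise the level whenever a score exceeds it. The increments add up to one, only points with nearly the best score contribute, and each increment is a ReLU. We use these increments as weights for the samples. Since the backbone keeps the scores in its state, further applications merely recompute the same weights.

Several ingredients have well-known precedents. Estimating a convex combination of nearby samples goes back to Schauder~\cite{schauder1930}; see~\cite{zappala2026} and~\cite[Lemma~3.5]{liu2026} for its use in operator learning, with weights normalized by division. Avoiding division by telescoping is also classical, and appears with products in place of maxima in~\cite[Theorem~2.13]{rudin1987}. The affine scores are the standard linearization of a Voronoi diagram~\cite{edelsbrunner1986}, and Wu and Xiu~\cite{wu2018} used Voronoi cells to construct explicit piecewise constant networks. Hanin and Sellke~\cite{hanin2017} compute successive maxima by ReLU layers that carry a copy of the input. Keeping the input available to a repeated block is the input injection of implicit models~\cite{bai2019,liu2025}, and is also the augmented iteration that motivates~\cite[Section~2.2]{he2025}. Our contribution is to combine these ideas, through the weights of Lemma~\ref{lem:weights}, into a proof in which every network computation is exact.

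Section~\ref{sec:theory} recalls the architecture, proves the main theorem, and derives explicit sizes for Lipschitz targets. Section~\ref{sec:conclusions} concludes.

\section*{Notation summary}
The notation for the architecture follows~\cite{he2025}.
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning \\
\midrule
$\mathcal X,\mathcal Y,\mathcal Z$ & Input, output and latent spaces \\
$\mathcal L,\mathcal G,\mathcal P$ & Lift, backbone and projection \\
$(\mathcal G\circ)^n$ & The $n$-fold composition of $\mathcal G$ \\
$L,N,\widetilde N$ & Hidden layers, neurons per layer, latent channels \\
$m$ & Number of points in the net \\
$\sigma$ & ReLU, $\sigma(t)=\max\{t,0\}$ \\
$\bm 1$ & The constant function with value one \\
\bottomrule
\end{tabular}
\end{center}

\section{Self-composing neural operators and a direct analysis}\label{sec:theory}
We first fix the class of models. We then state the main theorem, establish one finite-dimensional lemma, and deduce the theorem from it.

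\subsection{Deep neural operators and their self-composition}
Let $\mathcal X$ and $\mathcal Y$ be real normed spaces. This includes the Sobolev spaces of~\cite{he2025} and their finite products. Let $\mathcal Z$ be any normed space of real functions on a bounded domain $\Omega\subset\mathbb R^d$ that contains $\bm 1$. A ReLU neural operator $\mathcal G:\mathcal Z^{\widetilde N}\to\mathcal Z^{\widetilde N}$ with $L$ hidden layers of $N$ neurons has the form
\begin{equation}\label{eq:no}
\begin{cases}
\bm h^0=\bm z\in\mathcal Z^{\widetilde N},\\
\bm h^\ell=\sigma\left(\mathcal W^\ell\bm h^{\ell-1}+\mathcal B^\ell\right)\in\mathcal Z^N,\qquad \ell=1,\dots,L,\\
\mathcal G(\bm z)=\mathcal W^{L+1}\bm h^L+\mathcal B^{L+1}.
\end{cases}
\end{equation}
Here each $\mathcal W^\ell$ is a matrix of bounded linear operators on $\mathcal Z$, each $\mathcal B^\ell$ has entries in $\mathcal Z$, and $\sigma$ acts pointwise. With $\mathbb R$ in place of $\mathcal Z$, formula~\eqref{eq:no} defines an ordinary ReLU network. A self-composing neural operator is a map
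\[
\mathcal P\circ(\mathcal G\circ)^n\circ\mathcal L,
\]
where $\mathcal L:\mathcal X\to\mathcal Z^{\widetilde N}$ and $\mathcal P:\mathcal Z^{\widetilde N}\to\mathcal Y$ are bounded and linear.

Besides elementary facts about compact sets, we use only that every nonzero vector $u$ of a normed space admits a bounded linear functional with value one at $u$. In a Hilbert space, the setting of the proof in~\cite{he2025}, one takes $(\cdot,u)/(u,u)$. In general this is a consequence of the Hahn--Banach theorem. We fix such a functional $\lambda:\mathcal Z\to\mathbb R$ with $\lambda(\bm 1)=1$.

\subsection{Universal approximation at every composition depth}
Throughout, $\mathcal C\subset\mathcal X$ is nonempty and compact, and $\mathcal O^*:\mathcal C\to\mathcal Y$ is continuous.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$, there are $m\in\mathbb N^+$, bounded linear operators $\mathcal L:\mathcal X\to\mathcal Z^{2m}$ and $\mathcal P:\mathcal Z^{2m}\to\mathcal Y$, and a ReLU neural operator $\mathcal G:\mathcal Z^{2m}\to\mathcal Z^{2m}$ with $2m$ hidden layers of $4m$ neurons, such that
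\begin{equation}\label{eq:main}
\sup_{\bm v\in\mathcal C}\left\|\mathcal O^*(\bm v)-\mathcal P\circ(\mathcal G\circ)^n\circ\mathcal L(\bm v)\right\|_{\mathcal Y}\le\epsilon
\qquad\text{for all } n\in\mathbb N^+.
\end{equation}
\end{theorem}

\begin{remark}
This contains~\cite[Theorem~1]{he2025}, where the sizes and the three operators are allowed to depend on $n$. The error norm in that statement is printed with the subscript $\mathcal X$; the difference lies in $\mathcal Y$, and the proof there estimates it in $\mathcal Y$.
\end{remark}

The following lemma supplies the weights and the network that computes them. For $a\in\mathbb R^m$, define $p(a)=(p_1,\dots,p_m)$ by
\begin{equation}\label{eq:weights}
t_0=\max_i a_i-1,\qquad t_j=\max\{t_{j-1},a_j\},\qquad p_j=t_j-t_{j-1}.
\end{equation}

\begin{lemma}\label{lem:weights}
\textup{(i)} The numbers $p_j$ are nonnegative and sum to one. If $p_j>0$, then $a_j>\max_i a_i-1$.

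\textup{(ii)} For any fixed $b\in\mathbb R^m$, the map
\[
g(x,y)=\big(x,\,p(x-b)\big),\qquad x,y\in\mathbb R^m,
\]
satisfies $g\circ g=g$ and is a ReLU network with $2m$ hidden layers of $4m$ neurons.
\end{lemma}

\begin{proof}
(i) The sequence $t_j$ is nondecreasing and ends at $t_m=\max_i a_i=t_0+1$. If $p_j>0$, then $a_j>t_{j-1}\ge t_0$.

(ii) The map $g$ preserves $x$ and ignores $y$, so $g\circ g=g$. Put $a=x-b$ and define successively
\[
r_j=\sigma\Big(a_j-a_1-\sum_{i<j}r_i\Big),\qquad j=1,\dots,m.
\]
The identity $\max\{t,s\}=t+\sigma(s-t)$ gives $a_1+\sum_{i\le j}r_i=\max_{i\le j}a_i$ by induction, and hence
\[
t_0=a_1+\sum_{i=1}^m r_i-1,\qquad p_j=\sigma\Big(a_j-t_0-\sum_{i<j}p_i\Big).
\]
Thus each entry of the list $(s_1,\dots,s_{2m})=(r_1,\dots,r_m,p_1,\dots,p_m)$ is the ReLU of an affine function of $x$ and the earlier entries. Take as the $\ell$-th hidden layer
\[
\big(\sigma(x),\,\sigma(-x),\,s_1,\dots,s_\ell,\,0,\dots,0\big)\in\mathbb R^{4m},\qquad \ell=1,\dots,2m.
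\]
Since $x=\sigma(x)-\sigma(-x)$ and $\sigma$ fixes nonnegative numbers, each layer is the ReLU of an affine function of the preceding one, starting from the input $(x,y)$. The output $(x,p)$ is linear in the last layer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first assume that $\mathcal X$ is a Hilbert space, and remove this assumption in the last step.

\paragraph{Affine scores from a finite net}
By uniform continuity, there is $\delta>0$ such that, for $\bm v,\bm w\in\mathcal C$,
\begin{equation}\label{eq:uc}
\|\bm v-\bm w\|<2\delta\quad\Longrightarrow\quad\|\mathcal O^*(\bm v)-\mathcal O^*(\bm w)\|_{\mathcal Y}\le\epsilon.
\end{equation}
Choose $\bm v_1,\dots,\bm v_m\in\mathcal C$ such that every point of $\mathcal C$ is within distance $\delta$ of one of them. With $x_j(\bm v)=2(\bm v,\bm v_j)/(3\delta^2)$ and $b_j=\|\bm v_j\|^2/(3\delta^2)$, set
\begin{equation}\label{eq:scores}
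a_j(\bm v):=x_j(\bm v)-b_j=\frac{\|\bm v\|^2-\|\bm v-\bm v_j\|^2}{3\delta^2}.
\end{equation}

\paragraph{Construction of the three operators}
Take the network $g$ of Lemma~\ref{lem:weights} for this $b$. Define $\mathcal G$ by replacing each scalar weight $w$ with the bounded operator $\bm z\mapsto w\lambda(\bm z)\bm 1$, and each bias $\beta$ with $\beta\bm 1$. All neurons are then constant functions and belong to $\mathcal Z$. Because $\lambda(c\bm 1)=c$ and $\sigma(c\bm 1)=\sigma(c)\bm 1$ for $c\in\mathbb R$, we have $\mathcal G(\xi\bm 1)=g(\xi)\bm 1$ for all $\xi\in\mathbb R^{2m}$. Define the bounded linear operators
\[
\mathcal L(\bm v)=\big(x(\bm v),0\big)\bm 1,\qquad
\mathcal P(\bm z)=\sum_{j=1}^m\lambda(\bm z_{m+j})\,\mathcal O^*(\bm v_j).
\]
Since $g\circ g=g$, for every $n\ge1$ we obtain
\begin{equation}\label{eq:formula}
\mathcal P\circ(\mathcal G\circ)^n\circ\mathcal L(\bm v)=\sum_{j=1}^m p_j\,\mathcal O^*(\bm v_j),\qquad p=p(a(\bm v)).
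\end{equation}

\paragraph{The error estimate}
Let $\bm v\in\mathcal C$, and choose $i$ with $\|\bm v-\bm v_i\|\le\delta$. If $p_j>0$, then $a_j(\bm v)>a_i(\bm v)-1$ by Lemma~\ref{lem:weights}. By~\eqref{eq:scores}, this gives
\[
\|\bm v-\bm v_j\|^2<\|\bm v-\bm v_i\|^2+3\delta^2\le4\delta^2.
\]
The weights are nonnegative and sum to one, so~\eqref{eq:uc} yields
\[
\Big\|\mathcal O^*(\bm v)-\sum_{j=1}^m p_j\,\mathcal O^*(\bm v_j)\Big\|_{\mathcal Y}
\le\sum_{j=1}^m p_j\,\big\|\mathcal O^*(\bm v)-\mathcal O^*(\bm v_j)\big\|_{\mathcal Y}\le\epsilon.
\]
This proves~\eqref{eq:main} when $\mathcal X$ is a Hilbert space.

\paragraph{Input spaces without an inner product}
For a general normed space $\mathcal X$, consider the compact set
\[
K=\{(\bm v,\bm w)\in\mathcal C\times\mathcal C:\ \|\mathcal O^*(\bm v)-\mathcal O^*(\bm w)\|_{\mathcal Y}\ge\epsilon\}.
\]
Since $\bm v\ne\bm w$ on $K$, it is covered by the open sets $\{\varphi(\bm v)\ne\varphi(\bm w)\}$, where $\varphi$ ranges over the bounded linear functionals on $\mathcal X$. A finite subcover gives a bounded linear map $T=(\varphi_1,\dots,\varphi_k):\mathcal X\to\mathbb R^k$ with $T\bm v\ne T\bm w$ on $K$. By compactness, $|T\bm v-T\bm w|\ge2\delta$ on $K$ for some $\delta>0$. (If $K$ is empty, take $T=0$ and $\delta=1$.) Thus~\eqref{eq:uc} holds for the seminorm $|T\bm v|$, and $\mathcal C$ has a finite $\delta$-net in this seminorm because $T(\mathcal C)$ is compact. The preceding steps never used definiteness of the inner product, so they apply with $T\bm v\cdot T\bm w$ in its place.
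\end{proof}

The proof evaluates $\mathcal O^*$ only on $\mathcal C$, so no extension of the target is needed. Also, $\mathcal G$ is defined on all of $\mathcal Z^{2m}$ even when $\mathcal Z$ is not closed under ReLU, as happens for $\mathcal Z=H^2(\Omega)$.

\subsection{Explicit sizes for Lipschitz operators}
The second result of He, Liu and Xu~\cite[Theorem~2]{he2025} concerns Lipschitz targets. It provides sizes $N,\widetilde N,L$, depending on $\epsilon$ but not on $n$, such that for each $n$ some model of these sizes has error at most $\epsilon+C_\epsilon/\log n$. Theorem~\ref{thm:main} already gives this conclusion, without the second term, for every continuous target. The Lipschitz condition can be used instead to make the sizes explicit.

\begin{theorem}\label{thm:lip}
Let $\mathcal X$ be a Hilbert space and let $\mathcal O^*$ be $\kappa$-Lipschitz on $\mathcal C$, with $\kappa>0$. Then in Theorem~\ref{thm:main} one may take $m$ to be the least number of closed balls of radius $\epsilon/(2\kappa)$, centered in $\mathcal C$, that cover $\mathcal C$. Moreover, the same $\mathcal L$ and $\mathcal G$ serve all $\kappa$-Lipschitz targets on $\mathcal C$.
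\end{theorem}

\begin{proof}
Condition~\eqref{eq:uc} holds with $\delta=\epsilon/(2\kappa)$. Use the centers of the balls as the net. The target then enters the construction only through the samples $\mathcal O^*(\bm v_j)$ in $\mathcal P$.
\end{proof}

\paragraph{Discussion on the role of depth}
The model~\eqref{eq:formula} satisfies both theorems of~\cite{he2025} considered here, although its output does not depend on $n$. Those statements alone therefore do not show that repetition improves accuracy, because they let the backbone size depend freely on $\epsilon$. In our construction accuracy comes from the size $m$ of the net, which can be very large. Driving the error to zero with a backbone of fixed size is a different assertion, made neither in those statements nor here. In finite dimensions it is proved in~\cite{zhang2023}, and with weights also fixed in~\cite{huang2026}. The construction in~\cite{he2025} inherits it for the projected, finite-dimensional problem.

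\section{Conclusions and future work}\label{sec:conclusions}
We proved universality of self-composing neural operators from a finite net, the telescoping weights~\eqref{eq:weights}, and the identity $g\circ g=g$. The argument needs neither the theory of repeated fixed-size networks nor the universal approximation theorem for $n=1$. It applies to arbitrary normed input and output spaces and gives one model for all composition depths.

Like the original proof, ours uses the freedom in~\eqref{eq:no} to work with constant latent functions. It would be useful to have equally short arguments for restricted backbones, such as the multigrid blocks of~\cite{he2025}, with sizes governed by the structure of the PDE instead of a covering number.

\end{document}
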